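\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dl}{d_{\mathrm{lin}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\RM}{RM}

\begin{document}

\title{Binary Linear Codes with the Asymptotic Parameters of the Kerdock Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kerdock code of length $n=2^m$, $m$ even, has $n^2$ codewords and minimum distance $n/2-\sqrt n/2$. It is nonlinear. The classical linear codes have only about $n^{3/2}$ codewords at this distance, and they reach $n^2$ codewords only at distance $n/2-\sqrt{n/2}$. We show that, for infinitely many lengths, linearity costs only a lower-order term in the distance.

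First, for $q=2^s\geq4$ we give a binary cyclic code of length $n=(q-1)(q^3+1)$ with more than $n^2$ codewords and distance at least $n/2-\sqrt n/2-n^{1/4}$. When $n$ is a power of $16$, this yields a linear code with exactly the length and size of the Kerdock code, whose distance is smaller by $O(n^{3/8})$.

Second, whenever $s$ is a proper divisor of $m/2$, we give a linear code of length $n=2^m$ that contains the first-order Reed--Muller code and has $2^{1-s}n^2$ codewords and distance at least $n/2-(1/2+2^{-s/2})\sqrt n$. Hence Nyberg's bound of $m/2$ on the number of outputs of a vectorial bent function has no approximate version: for these $m$, there are functions with $m-s$ outputs whose Walsh coefficients are at most $1+2^{1-s/2}$ times the bent value.

With the linear programming bound, it follows that the best linear $[n,k]$ code has distance $n/2-(1/2+o(1))\sqrt n$ when $n$ is a power of $16$ and $n^{3/2}\ll2^k\leq n^2$. The same holds for almost all powers of $4$ when $n^{3/2}\ll2^k\ll n^2$.
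\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A(n,d)$ be the largest size of a binary code of length $n$ and minimum distance $d$, and write $j=n-2d$. When $j=O(\sqrt n)$, the linear programming bound shows that $A(n,d)$ is at most polynomial in $n$ \cite{lev,pmp}. The value $j=\sqrt n$ is a threshold in this regime. For fixed $\epsilon>0$ and $j\leq(1-\epsilon)\sqrt n$, every code has $O(n^{3/2})$ codewords. At $j=\sqrt n$, the Kerdock codes \cite{kerdock} have $n^2$.

The Kerdock codes are the standard example of nonlinear codes that outperform all known linear codes \cite{ms,hkcss}, and their apparent advantage is large. At the same distance, the linear Kasami codes are smaller by a factor of order $\sqrt n$. At about the same size, the duals of the double-error-correcting BCH codes need $j\geq\sqrt{2n}$, and they need $j=2\sqrt n$ at the Kerdock lengths. This paper asks whether linear codes with about $n^2$ codewords must pay such a constant factor in $j$. We show that they need not.

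\subsection{Motivation}

Pang, Mahdavifar, and Pradhan \cite{pmp} study $A(n,n/2-\rho\sqrt n)$ with a view to communication at very low rates. They construct linear cyclic codes and compare them with the nonlinear Delsarte--Goethals (DG) codes \cite{dg}, whose first member is the Kerdock code. For fixed $\rho$ their codes are smaller by a factor of order $n^{3/2}$. It is natural to ask how much of this loss is forced by linearity or by cyclicity.

There are reasons to expect a loss. The Kerdock code is a union of cosets of the first-order Reed--Muller code $\RM(1,m)$. By a theorem of Nyberg \cite{nyberg}, a \emph{linear} union of such cosets with $j=\sqrt n$ has at most $2n^{3/2}$ codewords. However, Nyberg's proof is a divisibility argument, and it says nothing once $j$ is slightly larger than $\sqrt n$. We will see that the conclusion then fails by a factor of order $\sqrt n$.

\subsection{Related Works}

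For $j=o(n^{1/3})$, Balla \cite{balla} proved that $A(n,d)\leq(2+o(1))n$. For $j=o(\sqrt n)$, McEliece's bound $A(n,d)\leq(1+o(1))n(j+2)$ holds \cite[Ch.~17]{ms}, and Sidel'nikov \cite{sid} showed that it is tight for some $j$ of order $n^{1/3}$.

For $j$ a large multiple of $\sqrt n$, linear codes already outperform the DG codes. For example, Conlon, Fox, Pham, and Zhao \cite{cfpz} concatenate Reed--Solomon and Hadamard codes to obtain $(2n)^{t/2}$ codewords with $j=(t-1)\sqrt{n/2}$. See also \cite{bcmp} for larger $j$. These constructions do not compete with the Kerdock codes near $j=\sqrt n$. Hammons \emph{et al.} \cite{hkcss} explained the Kerdock codes as linear codes over $\mathbb Z_4$. They noted that they knew no theorem guaranteeing an advantage over binary linear codes beyond length $16$.

In cryptography the same question concerns the nonlinearity of functions from $\F_2^m$ to $\F_2^r$ \cite{carlet}. For $m$ even, the largest Walsh coefficient can be as small as $2^{m/2}$ exactly when $r\leq m/2$ \cite{nyberg}. For $m/2<r\leq m$, the usual benchmark is $2\cdot2^{m/2}$, the value for the inverse function.

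Our constructions are short, and their ingredients are known. The first concatenates a $q$-ary $[q^3+1,8,q^3-q^2-q]$ code with a simplex code. That $q$-ary code comes from Kantor's Desarguesian ovoid. Its parameters are given by Couvreur and Duursma \cite[Theorem~4.7]{cd}, and its weight distribution by Feng, Kiermaier, Lin, and Schmidt \cite{fkls}. The second construction uses the classical evaluation of the Walsh transform of $x^{q+1}$ \cite{gold,kasami}. It combines this with two devices from the theory of Boolean functions: concatenating functions with disjoint spectra (see, e.g., \cite{zx}), and Dobbertin's replacement of a function on a subspace where it is constant \cite{dob}. The contribution of this paper is that these ingredients bring binary linear codes to the Kerdock threshold, a conclusion we have not found in the literature.

\subsection{Our Contribution}

\begin{itemize}
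\item For $q=2^s\geq4$, there is a binary cyclic code of length $n=(q-1)(q^3+1)$ with more than $n^2$ codewords and $j\leq\sqrt n+2n^{1/4}$ (Theorem~\ref{thm:cyclic}).
\item For $n=16^s\geq256$, there is a binary linear code of length $n$ with exactly $n^2$ codewords and $j\leq\sqrt n+5n^{3/8}$ (Theorem~\ref{thm:exact}).
\item For $n=2^m$, $m$ even, and every proper divisor $s$ of $m/2$, there is a linear code containing $\RM(1,m)$ with $2^{1-s}n^2$ codewords and $j\leq(1+2^{1-s/2})\sqrt n$ (Theorem~\ref{thm:rm}). Equivalently, there is a function from $\F_2^m$ to $\F_2^{m-s}$ whose nontrivial Walsh coefficients obey this bound (Corollary~\ref{cor:sbox}).
\item When $n$ is a power of $16$ and $n^{3/2}\ll2^k\leq n^2$, the optimal $j$ for codes of size $2^k$ is $(1+o(1))\sqrt n$, whether or not linearity is required (Theorem~\ref{thm:opt}). The same is true for almost all powers of $4$ when $n^{3/2}\ll2^k\ll n^2$.
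\end{itemize}

The results have limits. They do not cover all lengths, they do not attain the Kerdock distance exactly, and they give no linear counterpart of the DG code with $j=2\sqrt n$.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} fixes notation and recalls the known codes and the character sum estimate that we use. Section~\ref{sec:lower} contains the constructions. Section~\ref{sec:upper} proves their asymptotic optimality and lists numerical examples. Section~\ref{sec:concl} states open problems.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} For $u\in\F_2^n$ put
\[
W(u)=\sum_{i=1}^n(-1)^{u_i}=n-2\wt(u).
\]
For a linear code, $j=n-2d$ is the maximum of $W(u)$ over the nonzero codewords. Let $\dl(n,k)$ be the largest minimum distance of a binary linear $[n,k]$ code, and let $d(n,k)$ be the largest minimum distance of any binary code of length $n$ and size $2^k$. We write $f\ll g$ for $f=o(g)$.

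The trace from $\F_Q$ to a subfield $\F_{Q'}$ is denoted by $\Tr_{Q/Q'}$, and the minimal polynomial of $\beta$ over $\F_2$ by $M_\beta(x)$. The \emph{linearity} of a function $\Phi:\F_2^m\to\F_2^r$ is
\[
L(\Phi)=\max_{u\in\F_2^m,\ 0\neq v\in\F_2^r}\Big|\sum_{x\in\F_2^m}(-1)^{v\cdot\Phi(x)+u\cdot x}\Big|.
\]
The sums are the Walsh coefficients of $\Phi$, and the nonlinearity of $\Phi$ is $2^{m-1}-L(\Phi)/2$. Parseval's identity gives $L(\Phi)\geq2^{m/2}$, and $\Phi$ is called \emph{bent} when equality holds.

\subsection{Known Codes}

Table~\ref{tab:known} lists the classical codes of length $n=2^m$ that are relevant here. Each of them contains $\RM(1,m)$; see \cite[Ch.~15]{ms}.

\begin{table}[h]
\centering
\caption{Classical codes of length $n=2^m$}\label{tab:known}
\begin{tabular}{lcccc}
\hline
Code & $m$ & Size & $j$ & Linear\\
\hline
Kerdock & even & $n^2$ & $\sqrt n$ & no\\
Extended Kasami & even & $2n^{3/2}$ & $\sqrt n$ & yes\\
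Dual of extended double-error-correcting BCH & odd & $2n^2$ & $\sqrt{2n}$ & yes\\
Dual of extended double-error-correcting BCH & even & $2n^2$ & $2\sqrt n$ & yes\\
\hline
\end{tabular}
\end{table}

A linear code of dimension $m+1+r$ that contains $\RM(1,m)$, with $r\geq1$, is spanned by $\RM(1,m)$ and the coordinate functions of some $\Phi:\F_2^m\to\F_2^r$. It has $j=L(\Phi)$. The next theorem therefore says that the Kasami code is a largest code of this kind with $j=\sqrt n$.

\begin{theorem}[Nyberg \cite{nyberg}]\label{thm:nyberg}
A bent function from $\F_2^m$ to $\F_2^r$ exists if and only if $m$ is even and $r\leq m/2$.
\end{theorem}

\subsection{Character Sums}

\begin{theorem}[Weil; see {\cite[Theorem~5.38]{ln}}]\label{thm:weil}
Let $Q$ be a power of $2$, and let $g\in\F_Q[x]$ have odd degree $D$. Then
\[
\Big|\sum_{x\in\F_Q}(-1)^{\Tr_{Q/2}(g(x))}\Big|\leq(D-1)\sqrt Q.
\]
\end{theorem}

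\section{Main Results - Lower Bounds}\label{sec:lower}

All results in this section are explicit and hold at finite lengths.

\subsection{Cyclic Codes with More than $n^2$ Codewords}

\begin{theorem}\label{thm:cyclic}
Let $q=2^s$ with $s\geq2$, and let $n=(q-1)(q^3+1)$. There is a binary cyclic code of length $n$, size $q^8>n^2$, and minimum distance
\begin{equation}\label{eq:cyclic}
d\geq\frac{q^2(q^2-q-1)}2\geq\frac n2-\frac{\sqrt n}2-n^{1/4}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $U$ be the subgroup of order $q^3+1$ in $\F_{q^6}^*$, and put
\[
e=q^2+q+1,\qquad e'=q^2-q+1.
\]
For $z\in U$ we have $(z^{e'})^{q+1}=1$, so $z^{e'}\in\F_{q^2}$. For $a\in\F_{q^6}$ and $b\in\F_{q^2}$ we may therefore define $f_{a,b}:U\to\F_q$ by
\[
f_{a,b}(z)=\Tr_{q^6/q}(az^e)+\Tr_{q^2/q}(bz^{e'}).
\]
Index the coordinates by the group $G=\F_q^*\times U$, of order $n$. Let $C$ consist of the words
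\[
u_{a,b}=\big(\Tr_{q/2}(\lambda f_{a,b}(z))\big)_{(\lambda,z)\in G}.
\]
The map $(a,b)\mapsto u_{a,b}$ is $\F_2$-linear.

Since $q$ is even, $\gcd(q-1,q^3+1)=\gcd(q-1,2)=1$, and so $G$ is cyclic. Translating the coordinates by $(\lambda_0,z_0)\in G$ replaces $(a,b)$ by $(\lambda_0z_0^ea,\lambda_0z_0^{e'}b)$. Hence $C$ is a cyclic code when the coordinates are listed as the powers of a generator of $G$.

We next bound the number of zeros of $f_{a,b}$. Modulo $q^3+1$ we have
\[
qe\equiv q^2+q-1,\qquad q^2e\equiv q^2-q-1,\qquad q^3e\equiv-e,\qquad qe'\equiv-e'.
\]
Expanding the two traces thus writes $f_{a,b}(z)$, for $z\in U$, as a sum of eight terms. Their exponents are the eight distinct integers $\pm q^2\pm q\pm1$. Their coefficients are $a,a^q,\ldots,a^{q^5},b,b^q$, in some order. Adding $e$ to the exponents gives the numbers $2(i_0+i_1q+i_2q^2)$ with $i_0,i_1,i_2\in\{0,1\}$. Consequently
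\[
z^ef_{a,b}(z)=P_{a,b}(z^2)\qquad(z\in U),
\]
where $P_{a,b}\in\F_{q^6}[x]$ has degree at most $e$ and is nonzero unless $a=b=0$. Squaring is injective in characteristic $2$. So for $(a,b)\neq(0,0)$, the function $f_{a,b}$ has at most $e$ zeros in $U$.

Each $z$ with $f_{a,b}(z)\neq0$ contributes exactly $q/2$ ones to $u_{a,b}$. For $(a,b)\neq(0,0)$ it follows that
\[
\wt(u_{a,b})\geq\frac q2(q^3+1-e)=\frac{q^2(q^2-q-1)}2>0.
\]
This proves the first inequality in \eqref{eq:cyclic} and shows that $|C|=q^8$. As $n=q^4-q^3+q-1<q^4$, we have $|C|>n^2$ and
\begin{equation}\label{eq:W}
W(u_{a,b})\leq q^2+q-1\qquad\text{for }(a,b)\neq(0,0).
\end{equation}

Finally, $(q^2-q/2-1)^2=n-7q^2/4+2\leq n$, so the right side of \eqref{eq:W} is at most $\sqrt n+3q/2$. Also $n\geq q^4/2$, so $3q/2\leq2n^{1/4}$. This gives the second inequality in \eqref{eq:cyclic}.
\end{IEEEproof}

\begin{remark}
Like the codes of \cite{pmp}, this code can be specified by the roots of its check polynomial. Let $(\lambda_0,z_0)$ generate $G$, and put $\beta=\lambda_0z_0^e$ and $\gamma=\lambda_0z_0^{e'}$. The $i$th coordinate of $u_{a,b}$ is $\Tr_{q^6/2}(a\beta^i)+\Tr_{q^2/2}(b\gamma^i)$. The check polynomial is therefore $M_{\beta^{-1}}(x)M_{\gamma^{-1}}(x)$, with factors of degrees $6s$ and $2s$. For comparison, at $j\approx\sqrt n$ the construction in \cite{pmp} has about $n^{1/2}$ codewords, and the cyclic Kasami code has about $n^{3/2}$.
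\end{remark}

\subsection{Linear Codes with the Length and Size of the Kerdock Codes}

The length in Theorem~\ref{thm:cyclic} is slightly less than $q^4$. The missing coordinates are few enough that a code of ordinary quality can fill them.

\begin{theorem}\label{thm:exact}
Let $n=16^s$ with $s\geq2$. There is a binary linear code of length $n$, size $n^2$, and minimum distance
\[
d\geq\frac n2-\frac{\sqrt n}2-\frac52\,n^{3/8}.
\]
\end{theorem}

\begin{IEEEproof}
Let $q=2^s$, so that $n=q^4$. The pairs $(a,b)$ in the previous proof form an $\F_2$-space of dimension $8s$. The polynomials $c_1x+c_3x^3+c_5x^5$ over $\F_{q^3}$ form an $\F_2$-space of dimension $9s$. Fix an injective linear map $(a,b)\mapsto g_{a,b}$ from the first space to the second. Fix also a set $X\subset\F_{q^3}$ that omits exactly $q-1$ elements, and put
\[
v_{a,b}=\big(\Tr_{q^3/2}(g_{a,b}(x))\big)_{x\in X}.
\]
The words $(u_{a,b},v_{a,b})$ form a linear code of size $q^8$ and length
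\[
(q^4-q^3+q-1)+(q^3-q+1)=q^4.
\]

For $(a,b)\neq(0,0)$, the polynomial $g_{a,b}$ has degree $1$, $3$, or $5$. Theorem~\ref{thm:weil} gives $W(v_{a,b})\leq4q^{3/2}+q-1$. Adding \eqref{eq:W} and using $q\geq4$, we obtain
\[
j\leq q^2+4q^{3/2}+2q-2\leq q^2+5q^{3/2}=\sqrt n+5n^{3/8},
\]
as required.
\end{IEEEproof}

\subsection{Linear Codes Containing the First-Order Reed--Muller Code}

The preceding proofs bound $W(u)$ from above only. The Kerdock code has more structure: it contains $\RM(1,m)$, and $|W(u)|\leq\sqrt n$ for all its nonconstant words. We now construct linear codes with this structure. For any fixed relative error in $j$, they are smaller than the Kerdock code by only a constant factor.

\begin{theorem}\label{thm:rm}
Let $n=2^m$ with $m$ even, and let $s<m/2$ be a divisor of $m/2$. There is a binary linear code of length $n$ and dimension $2m+1-s$ that contains $\RM(1,m)$, and in which every nonconstant word $u$ satisfies
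\begin{equation}\label{eq:rm}
|W(u)|\leq(1+\delta_s)\sqrt n,\qquad
\delta_s=\begin{cases}2^{(1-s)/2}&\text{if $s$ is odd},\\ 2^{1-s/2}&\text{if $s$ is even}.\end{cases}
\end{equation}
In particular, its minimum distance is at least $n/2-(1/2+2^{-s/2})\sqrt n$.
\end{theorem}

The proof rests on the following form of the Gold--Kasami evaluation. It says that the $q-1$ nonzero $\F_q$-multiples of $cx^{q+1}$ have pairwise disjoint spectra, and that this holds for \emph{every} $c\neq0$.

\begin{lemma}\label{lem:gold}
Let $q$ be a power of $2$, let $\ell$ be odd, and let $K=\F_{q^\ell}$. Put $\chi(y)=(-1)^{\Tr_{q^\ell/2}(y)}$. Fix $b\in K$ and $c\in K^*$, and define
\[
T_\lambda=\sum_{x\in K}\chi(\lambda cx^{q+1}+bx)\qquad(\lambda\in\F_q^*).
\]
Then $T_\lambda\neq0$ for at most one $\lambda\in\F_q^*$, and for that $\lambda$ we have $|T_\lambda|=q^{(\ell+1)/2}$.
\end{lemma}

\begin{IEEEproof}
Since $\ell$ is odd, $q^\ell-1\equiv-2\pmod{q+1}$. As $q+1$ is odd, it is coprime to $q^\ell-1$. Hence $c=\xi^{q+1}$ for some $\xi\in K^*$. Put $z=b/\xi$. Replacing $x$ by $x/\xi$ gives $T_\lambda=\sum_x\chi(\lambda x^{q+1}+zx)$. Squaring, and writing the second variable as $x+y$, we get
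\[
T_\lambda^2=\sum_{y\in K}\chi(\lambda y^{q+1}+zy)\sum_{x\in K}\chi\big(\lambda(x^qy+xy^q)\big).
\]
The character $\chi$ is invariant under taking $q$th powers, and $\lambda^q=\lambda$. So the inner summand equals $\chi(\lambda x^q(y+y^{q^2}))$. The inner sum is therefore $q^\ell$ if $y^{q^2}=y$, and zero otherwise. Because $\ell$ is odd, $y^{q^2}=y$ holds in $K$ exactly when $y\in\F_q$.

Let $\psi(y)=(-1)^{\Tr_{q/2}(y)}$ and $\tau=\Tr_{q^\ell/q}(z)$. For $y\in\F_q$, again because $\ell$ is odd,
\[
\chi(\lambda y^{q+1}+zy)=\psi(\lambda y^2+\tau y)=\psi\big((\lambda+\tau^2)y^2\big).
\]
Summing over $y\in\F_q$ shows that $T_\lambda^2=q^{\ell+1}$ if $\lambda=\tau^2$, and that $T_\lambda=0$ otherwise. The element $\tau$ does not depend on $\lambda$, which proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rm}]
Put $q=2^s$ and $\ell=m/s-1$. Then $\ell\geq3$ is odd and $n=q^{\ell+1}\geq16$. Let $K$, $\chi$, and $\psi$ be as above. Identify $\F_2^m$ with $\F_q\times K$, and define $\Phi:\F_q\times K\to K$ by
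\begin{equation}\label{eq:Phi}
\Phi(\lambda,x)=\begin{cases}\lambda x^{q+1}&\text{if }\lambda\neq0,\\ x^3&\text{if }\lambda=0.\end{cases}
\end{equation}
The code consists of the functions
\[
u(\lambda,x)=\Tr_{q^\ell/2}\big(c\,\Phi(\lambda,x)+bx\big)+\Tr_{q/2}(a\lambda)+\varepsilon,
\]
where $b,c\in K$, $a\in\F_q$, and $\varepsilon\in\F_2$. It is linear. The words with $c=0$ form $\RM(1,m)$, and the nonconstant ones among them have $W(u)=0$.

For $c\neq0$, splitting the sum according to $\lambda$ gives
\[
(-1)^\varepsilon W(u)=\sum_{\lambda\in\F_q^*}\psi(a\lambda)T_\lambda+\sum_{x\in K}\chi(cx^3+bx).
\]
By Lemma~\ref{lem:gold}, the first sum has absolute value at most $q^{(\ell+1)/2}=\sqrt n$. By Theorem~\ref{thm:weil}, the second has absolute value at most $2q^{\ell/2}=2^{1-s/2}\sqrt n$. If $s$ is odd, then $K$ has odd degree over $\F_2$. In that case Lemma~\ref{lem:gold}, with $2$ in place of $q$, improves the second bound to $(2q^\ell)^{1/2}=2^{(1-s)/2}\sqrt n$. This proves \eqref{eq:rm}.

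Since $1+\delta_s\leq2<\sqrt n$, no word with $c\neq0$ is zero. The parameters $(a,b,c,\varepsilon)$ are thus determined by $u$, and the dimension is $s+2s\ell+1=2m+1-s$.
\end{IEEEproof}

The function \eqref{eq:Phi} has $s\ell=m-s$ output bits, so we have also proved the following.

\begin{corollary}\label{cor:sbox}
Let $m$ be even, and let $s<m/2$ be a divisor of $m/2$. There is a function $\Phi:\F_2^m\to\F_2^{m-s}$ with $L(\Phi)\leq(1+\delta_s)2^{m/2}$. In particular, if $m\geq12$ is a multiple of $6$, there is a function from $\F_2^m$ to $\F_2^{m-3}$ with nonlinearity at least $2^{m-1}-\frac34\,2^{m/2}$.
\end{corollary}

By Theorem~\ref{thm:nyberg}, linearity exactly $2^{m/2}$ allows only $m/2$ outputs. Corollary~\ref{cor:sbox} shows that, for $0<\eta\leq1$, linearity $(1+\eta)2^{m/2}$ allows $m-2\log_2(1/\eta)-O(1)$ outputs, for all large $m$ in an arithmetic progression depending on $\eta$.

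\begin{remark}
The graph of $\Phi$ is a set of $n$ points in $\F_2^k$, where $k=2m-s$. Every nontrivial character has average at most $(1+\delta_s)/\sqrt n$ in absolute value on this set. By Parseval's identity, any set of $n\ll2^k$ points has bias at least $(1-o(1))/\sqrt n$. So these small-bias sets have optimal bias up to the factor $1+\delta_s+o(1)$, although their size is only $2^{(k+s)/2}$.
\end{remark}

\section{Main Results - Upper Bound}\label{sec:upper}

\subsection{Two Linear Programming Bounds}

The bounds that we need are classical, and they hold for all codes, linear or not. Part~1 below is a simplified form of the cubic case of Levenshtein's bound \cite{lev}. Part~2 is a form of Sidel'nikov's bound \cite{sid}. We include the proofs for completeness.

\begin{proposition}\label{prop:lp}
Let $C$ be a binary code of length $n\geq2$, size $M$, and minimum distance at least $(n-j)/2$, where $j\geq0$.
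\begin{enumerate}
\item We have $j\geq\sqrt n-(n+\sqrt n)^2/(2M)$.
\item If $C$ is closed under complementation and $j^2<3n-2$, then
\[
M\leq\frac{2n(n^2-j^2)}{3n-2-j^2}.
\]
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Choose $u,v\in C$ independently and uniformly at random, and put $w=W(u+v)$. Let $\sigma_r$ be the $r$th elementary symmetric polynomial in the $n$ signs $(-1)^{u_i+v_i}$. The expectation of each monomial of $\sigma_r$ is a square, so $\E\sigma_r\geq0$. The recurrence $w\sigma_r=(r+1)\sigma_{r+1}+(n-r+1)\sigma_{r-1}$ gives
\begin{gather*}
\sigma_1=w,\qquad2\sigma_2=w^2-n,\qquad6\sigma_3=w^3-(3n-2)w,\\
24\sigma_4=w^4-(6n-8)w^2+3n(n-2).
\end{gather*}

For Part~1 we may assume $j\leq\sqrt n$. Consider the identity
\[
(w-j)(w+\sqrt n)^2=6\sigma_3+2(2\sqrt n-j)\sigma_2+(4n-2-2j\sqrt n)\sigma_1+2n(\sqrt n-j).
\]
The coefficients on the right are nonnegative, so the expectation is at least $2n(\sqrt n-j)$. The left side is nonpositive when $u\neq v$, and it is at most $n(n+\sqrt n)^2$ when $u=v$. Hence $2n(\sqrt n-j)\leq n(n+\sqrt n)^2/M$.

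For Part~2, consider the identity
\[
w^2(w^2-j^2)=24\sigma_4+2(6n-8-j^2)\sigma_2+n(3n-2-j^2).
\]
Again the coefficients are nonnegative. Closure under complementation gives $|w|\leq j$ unless $v$ equals $u$ or its complement. Taking expectations yields $n(3n-2-j^2)\leq2n^2(n^2-j^2)/M$.
\end{IEEEproof}

\subsection{Asymptotic Optimality}

\begin{theorem}\label{thm:opt}
The following statements hold.
\begin{enumerate}
\item For $n=16^s$ with $s\geq2$,
\[
\frac n2-\frac{\sqrt n}2-\frac52\,n^{3/8}\leq\dl(n,2\log_2n)\leq d(n,2\log_2n)\leq\frac n2-\frac{\sqrt n}2.
\]
\item Let $n\to\infty$ through powers of $16$, and let $n^{3/2}\ll2^k\leq n^2$. Then both $\dl(n,k)$ and $d(n,k)$ equal $n/2-(1/2+o(1))\sqrt n$.
\item Fix $\eta>0$ and a function $\omega(m)\to\infty$. There is a set of even integers $m$, of density one among the even integers, with the following property. If $n=2^m$ and
\[
3m/2+\omega(m)\leq k\leq2m-\omega(m),
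\]
then both $\dl(n,k)$ and $d(n,k)$ lie within $\eta\sqrt n$ of $n/2-\sqrt n/2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For the upper bounds, apply Part~1 of Proposition~\ref{prop:lp} with $j=\max(n-2d,0)$. If $M=n^2$ and $n\geq256$, it gives $n-2d>\sqrt n-1$. When $\sqrt n$ is an integer, this means $n-2d\geq\sqrt n$. If $M\gg n^{3/2}$, it gives $n-2d\geq(1-o(1))\sqrt n$. This proves all three upper bounds.

The lower bounds in Parts~1 and~2 follow from Theorem~\ref{thm:exact}, by passing to a subcode of dimension $k$.

For Part~3, choose $p_0$ with $2^{-p_0/2}\leq\eta$, and fix $P\geq p_0$. Suppose that $m/2$ has a prime factor $s\in[p_0,P]$, and that $m$ is large enough for $P<m/2$ and $P\leq\omega(m)$. The code of Theorem~\ref{thm:rm} then has dimension at least $k$ and distance at least $n/2-(1/2+\eta)\sqrt n$. The integers with no prime factor in $[p_0,P]$ have density $\prod_{p_0\leq p\leq P}(1-1/p)$, the product being over primes. This tends to zero as $P\to\infty$. Hence the even $m$ for which the conclusion fails have density zero.
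\end{IEEEproof}

For linear codes containing $\RM(1,m)$ we can also determine the order of the largest size at a given distance. Let $B(m,\rho)$ be the largest size of such a code with $n=2^m$ and $d\geq n/2-\rho\sqrt n$. By Theorem~\ref{thm:nyberg}, $B(m,1/2)=2n^{3/2}$ for even $m$. The order of magnitude jumps as soon as $\rho$ exceeds $1/2$.

\begin{corollary}\label{cor:jump}
Fix $\rho$ with $1/2<\rho<\sqrt3/2$, and fix an integer $s$ with $2^{-s/2}\leq\rho-1/2$. As $m\to\infty$ through multiples of $2s$,
\[
2^{1-s}n^2\leq B(m,\rho)\leq\frac{2+o(1)}{3-4\rho^2}\,n^2.
\]
\end{corollary}

\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:rm}. A linear code containing $\RM(1,m)$ is closed under complementation. The upper bound is therefore Part~2 of Proposition~\ref{prop:lp} with $j=2\rho\sqrt n$.
\end{IEEEproof}

\begin{remark}
With $M=2n^2$, Part~2 of Proposition~\ref{prop:lp} gives $j\geq\sqrt{2n}$. This is the Sidel'nikov--Chabaud--Vaudenay bound for functions with $m$ outputs \cite{cv}. So for $s\geq5$, the number of outputs in Corollary~\ref{cor:sbox} cannot be raised from $m-s$ to $m$.
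\end{remark}

\subsection{Numerical Results}

Table~\ref{tab:num} evaluates the bounds of Theorems~\ref{thm:cyclic} and~\ref{thm:rm}. For comparison, the ratio $j/\sqrt n$ is $1$ for the Kerdock codes. For the dual BCH codes it is $\sqrt2$ when $m$ is odd and $2$ when $m$ is even. At length $4096$, the Kerdock code has distance $2016$ and the dual BCH code has distance $1984$.

\begin{table}[h]
\centering
\caption{Parameters of the linear codes of Section~\ref{sec:lower}}\label{tab:num}
\begin{tabular}{lrrrc}
\hline
Construction & $n$ & $k$ & $d\geq$ & $j/\sqrt n\leq$\\
\hline
Theorem~\ref{thm:cyclic}, $q=4$ & 195 & 16 & 88 & 1.37\\
Theorem~\ref{thm:cyclic}, $q=8$ & 3591 & 24 & 1760 & 1.19\\
Theorem~\ref{thm:cyclic}, $q=16$ & 61455 & 32 & 30592 & 1.10\\
Theorem~\ref{thm:cyclic}, $q=32$ & 1015839 & 40 & 507392 & 1.05\\
Theorem~\ref{thm:rm}, $m=12$, $s=3$ & 4096 & 22 & 2000 & 1.50\\
Theorem~\ref{thm:rm}, $m=18$, $s=3$ & 262144 & 34 & 130688 & 1.50\\
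Theorem~\ref{thm:rm}, $m=20$, $s=5$ & 1048576 & 36 & 523648 & 1.25\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For infinitely many lengths, binary linear codes, and even cyclic codes, have $n^2$ codewords at distance $n/2-(1/2+o(1))\sqrt n$. No code of that size does better. At the lengths $16^s$, any advantage of the Kerdock code in distance over linear codes of its size is $O(n^{3/8})$.

Several questions remain open. We do not know the true order of this advantage, nor how large a linear code can be at exactly the Kerdock distance. Our constructions give nothing asymptotically optimal at length $2^m$ when $m$ is odd or twice a prime. Finally, the next DG code has $n^3/2$ codewords and distance $n/2-\sqrt n$. We have not been able to find linear codes with $n^{3-o(1)}$ codewords and distance $n/2-(1+o(1))\sqrt n$.

\end{document}
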